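# A Short Proof of the Spirtes–Richardson Criterion for DAG Equivalence with Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

A directed acyclic graph (DAG) **entails** a conditional independence relation when the relation holds in every distribution in which each variable is independent of its non-descendants given its parents. Verma and Pearl (1990) and Frydenberg (1990) determined when two DAGs on the same vertices entail the same relations. Spirtes and Richardson (1997) found the corresponding criterion when some variables are unmeasured and others have been conditioned on. We give a short proof of their theorem, for finite DAGs with arbitrary sets of latent and selection variables.

An interior vertex of a path is a **collider** if both of its edges on the path have arrowheads at it, and a **non-collider** otherwise. Every vertex counts as its own ancestor. A path in a DAG **d-connects** its endpoints given a set $\mathbf C$ containing neither of them if none of its non-colliders is in $\mathbf C$ and each of its colliders is an ancestor of a member of $\mathbf C$. Our proof assumes only the d-separation theorem (Pearl 1988; Geiger, Verma and Pearl 1990): for disjoint sets $\mathbf A,\mathbf B,\mathbf C$, a DAG entails that $\mathbf A$ is independent of $\mathbf B$ given $\mathbf C$ if and only if no member of $\mathbf A$ is d-connected to a member of $\mathbf B$ given $\mathbf C$.

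Write $G(\mathbf O,\mathbf S,\mathbf L)$ for a DAG whose vertices are divided into **observed**, **selection** and **latent** variables. Call $G_1(\mathbf O,\mathbf S,\mathbf L)$ and $G_2(\mathbf O,\mathbf S',\mathbf L')$ **conditional independence equivalent** if, for all disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf O$, $G_1$ entails the independence of $\mathbf X$ and $\mathbf Y$ given $\mathbf Z\cup\mathbf S$ exactly when $G_2$ entails it given $\mathbf Z\cup\mathbf S'$. By the d-separation theorem, it is enough to compare d-connection between single vertices $X$ and $Y$.

The original proof has twenty-one lemmas. It carries a minimal connecting path from one graph to the other, and meets two main difficulties. The colliders on the path must be handled in a suitable order, which has to be shown to exist (Lemmas 10–13 there). The directed paths from those colliders to the conditioning set must then be carried over as well (Lemmas 20–21). Ali, Richardson and Spirtes (2009) build a recursive order into their criterion, and Yao and Mooij (2025) follow the original strategy in extending the theorem to cyclic graphs. Hu and Evans (2020) deduce a further criterion from the theorem. Zhao, Zheng and Liu (2005) give a different criterion, in terms of minimal collider paths, which Meek and Sadeghi (2026) generalize. (We have not compared our argument in detail with the proofs in these last two papers.) The proof below has six lemmas, including those that pass from DAGs to ancestral graphs. It needs no order on colliders, and it carries no directed path from one graph to the other.

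## Mixed Ancestral Graphs (MAGs)

The **MAG** of $G(\mathbf O,\mathbf S,\mathbf L)$ is the graph on $\mathbf O$ defined as follows.

(i) Distinct vertices $A$ and $B$ are adjacent when they are d-connected in $G$ given $\mathbf W\cup\mathbf S$ for every $\mathbf W\subseteq\mathbf O\setminus\{A,B\}$.

(ii) The mark at $A$ on an edge between $A$ and $B$ is a circle if $A$ is an ancestor of $\mathbf S$, a tail if $A$ is an ancestor of $B$ but not of $\mathbf S$, and an arrowhead otherwise.

An edge with an arrowhead at $B$ is **into** $B$, written $A\ {*}{\to}\ B$. If it also has a tail at $A$ we write $A\to B$, and call $A$ a **parent** of $B$ and $B$ a **child** of $A$.

A path $X,Q_1,\dots,Q_k,B,Y$ with $k\ge1$ is **discriminating** for $B$ if $X$ and $Y$ are not adjacent and every $Q_i$ is a collider on the path and a parent of $Y$. A collider on a path $X,B,Y$ is **unshielded** if $X$ and $Y$ are not adjacent. Two MAGs have the **same basic colliders** if they have the same adjacencies and the same unshielded colliders, and whenever a path is discriminating for $B$ in both, $B$ is a collider on it in both or in neither.

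**Theorem 1** (Spirtes and Richardson 1997): Finite DAGs $G_1(\mathbf O,\mathbf S,\mathbf L)$ and $G_2(\mathbf O,\mathbf S',\mathbf L')$ are conditional independence equivalent if and only if their MAGs have the same basic colliders.

We meet both difficulties by choosing a **sink** of a set of vertices, that is, a member at which every edge within the set has an arrowhead. Splitting a minimal collider path at an interior sink leaves two minimal collider paths, so induction on length settles every vertex but one (Lemma 5). A sink in the second MAG that is not among the relevant ancestors can be deleted without destroying a connection in the first (Lemma 6). Both steps rest on one bypass argument (Lemma 4), which is the only place where the proof of sufficiency uses discriminating paths.

These two uses of sinks are our contribution, and the other ingredients have precedents. Lemma 1 is the moralization criterion of Lauritzen et al. (1990), stated for walks. Lemmas 2 and 3 rework the inducing paths of Verma and Pearl (1990) and Lemmas 17–18 of Spirtes and Richardson, in a form close to the augmentation criterion of Richardson and Spirtes (2002). Lemma 4 combines the backward search in Lemmas 9 and 20 of Spirtes and Richardson with the induction in their Lemma 15, and the proof of necessity is essentially theirs. Minimal collider paths are due to Zhao et al. (2005). The deletion step is related to the removable vertices of Akbari et al. (2021). Mokhtarian et al. (2024) note that equivalent MAGs have the same removable vertices, but equivalence is a hypothesis there and the conclusion here.

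The criterion can be checked within the original bound of $O(n^3m^2)$, where $n$ bounds the number of vertices of the DAGs and $m=|\mathbf O|$. Forming a MAG takes a transitive closure and, by the proof of Lemma 2, one $O(n^2)$ d-separation test per pair. After comparing adjacencies, consider each path $A,B,C$ on which $B$ is a collider in just one MAG. If $A$ and $C$ are not adjacent, the criterion fails. If both MAGs contain $B\ {*}{\to}\ A\to C$, search from $A$ through common parents of $C$, along edges that have two arrowheads in both MAGs. The criterion fails if the search reaches a vertex $Q$ such that both MAGs contain $X\ {*}{\to}\ Q$ for some $X$ not adjacent to $C$. These are the only ways it can fail, and each search costs $O(m^2)$. Wienöbst, Bannach and Liśkiewicz (2022) give a faster test.

## Appendix

A **walk** is a sequence of vertices, each adjacent to the next, and a **path** is a walk without repetitions. A single vertex is a **trivial** path. On a walk, "collider" and "non-collider" refer to interior occurrences of vertices. A walk is **into** an endpoint if its edge at that end is. $U(A,B)$ is the part of a path $U$ between $A$ and $B$.

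A **collider walk** has no non-colliders. A collider path is **minimal** if no proper subsequence of it with the same endpoints is a collider path. A walk is **$\mathbf Z$-open** if none of its non-colliders is in $\mathbf Z$. This places no condition on its colliders.

Ancestors and descendants are always taken in the DAG, never in the MAG. Write $\mathrm{An}(\mathbf T)$ for the set of ancestors of members of $\mathbf T$, and put
$$\mathrm{Cl}(\mathbf T)=\mathrm{An}(\mathbf T\cup\mathbf S).$$
We use five elementary facts. The first concerns a DAG and the others its MAG.

**(F1)** If an edge of a walk in a DAG points out of $V$, then following the walk in that direction, for as long as its edges point forward, leads to a proper descendant of $V$ that is a collider or an endpoint. So every vertex on the walk is an ancestor of a collider or an endpoint.

**(F2)** An edge between $A$ and $B$ is into $B$ if and only if $B\notin\mathrm{Cl}(A)$. This is the definition.

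**(F3)** If some edge is into $B$, then $B\notin\mathrm{An}(\mathbf S)$, and any edge between $B$ and $C$ that is not into $B$ is $B\to C$. For $B$ is then an ancestor of $C$, so $C$ is an ancestor of neither $B$ nor $\mathbf S$.

**(F4)** If $A\ {*}{\to}\ B\to C$, then $A\ne C$ and any edge between $A$ and $C$ is into $C$. For $C\in\mathrm{Cl}(A)$ would give $B\in\mathrm{Cl}(A)$. If also $A\to B$, that edge is $A\to C$.

**(F5)** If $\mathbf W\subseteq\mathbf O$ is not contained in $\mathrm{Cl}(\mathbf T)$, then $\mathbf W$ has a sink outside $\mathrm{Cl}(\mathbf T)$. Take the last member of $\mathbf W\setminus\mathrm{Cl}(\mathbf T)$ in a topological order of the DAG. It is an ancestor neither of $\mathbf S$ nor of another member of $\mathbf W$, so (F2) applies.

**Lemma 1:** Distinct vertices $X,Y\notin\mathbf C$ of a DAG are d-connected given $\mathbf C$ if and only if some $\mathbf C$-open walk between them lies in $\mathrm{An}(\{X,Y\}\cup\mathbf C)$.

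Proof. A d-connecting path is such a walk, by (F1). Conversely, choose such a walk $U$ with the fewest colliders, and then with the fewest edges.

If a vertex $V$ occurred twice, we could delete the closed walk between the two occurrences. The result would still be $\mathbf C$-open. It would have no more colliders than $U$, because by (F1) the deleted part either contains a collider or is into $V$ at both ends. So $U$ is a path.

A collider $V\notin\mathrm{An}(\mathbf C)$ would have a directed path, avoiding $\mathbf C$, to an endpoint, say $X$. Substituting that path for $U(X,V)$ would reduce the number of colliders. So $U$ is d-connecting. ∴

A nontrivial walk in $G(\mathbf O,\mathbf S,\mathbf L)$ between observed vertices $A$ and $B$, possibly equal, is **inducing** if its non-colliders are latent and its colliders are in $\mathrm{Cl}(\{A,B\})$. By (F1) the whole walk then lies in $\mathrm{Cl}(\{A,B\})$.

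**Lemma 2:** Distinct $A,B\in\mathbf O$ are adjacent in the MAG if and only if there is an inducing walk between them. If their edge is into $B$, so is every such walk.

Proof. An inducing walk is $(\mathbf W\cup\mathbf S)$-open for every $\mathbf W\subseteq\mathbf O\setminus\{A,B\}$, so it gives adjacency by Lemma 1. Conversely, let $\mathbf W=(\mathbf O\cap\mathrm{Cl}(\{A,B\}))\setminus\{A,B\}$. A path that d-connects $A$ and $B$ given $\mathbf W\cup\mathbf S$ lies in $\mathrm{Cl}(\{A,B\})$ and has only latent non-colliders, so it is inducing.

If an inducing walk is not into $B$, then by (F1) $B$ has a proper descendant in $\mathrm{Cl}(\{A,B\})$. That descendant is not an ancestor of $B$, so $B\in\mathrm{Cl}(A)$. By (F2) the edge is not into $B$. ∴

**Lemma 3:** Let $X,Y\in\mathbf O$ be distinct, $\mathbf Z\subseteq\mathbf O\setminus\{X,Y\}$, and $\mathbf T=\{X,Y\}\cup\mathbf Z$. Then $X$ and $Y$ are d-connected given $\mathbf Z\cup\mathbf S$ in $G(\mathbf O,\mathbf S,\mathbf L)$ if and only if the MAG has a $\mathbf Z$-open walk between them that lies in $\mathrm{Cl}(\mathbf T)$.

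Proof. Given such a walk, replace each edge by an inducing walk. Colliders remain colliders by Lemma 2, so the result is $(\mathbf Z\cup\mathbf S)$-open. It lies in $\mathrm{Cl}(\mathbf T)$, so Lemma 1 applies.

Conversely, take a d-connecting path. Each unobserved collider on it that is not in $\mathrm{An}(\mathbf S)$ has a directed path to $\mathbf Z$. At each such collider, insert a detour down that path to its first observed vertex and back. This gives a $(\mathbf Z\cup\mathbf S)$-open walk in $\mathrm{Cl}(\mathbf T)$ whose unobserved colliders are all in $\mathrm{An}(\mathbf S)$. Cutting it at every occurrence of an observed vertex gives a **chain**, by which we mean:

- vertices $X=A_0,A_1,\dots,A_k=Y$ in $\mathbf O\cap\mathrm{Cl}(\mathbf T)$, and
- inducing walks $U_i$ from $A_{i-1}$ to $A_i$, such that $U_i$ and $U_{i+1}$ are both into $A_i$ whenever $A_i\in\mathbf Z$.

Choose a chain with $k$ least. If $A_i\in\mathbf Z$, then $A_i\notin\mathrm{Cl}(\{A_{i-1},A_{i+1}\})$, since otherwise $U_i$ followed by $U_{i+1}$ would be a single inducing walk. In particular, if $A_{i-1}=A_i$, then this vertex is not in $\mathbf Z$ and $U_i$ could be dropped. So consecutive vertices are distinct, and by Lemma 2, $A_0,\dots,A_k$ is a walk in the MAG. By (F2), every occurrence of a member of $\mathbf Z$ on it is a collider. ∴

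From now on $M_1$ and $M_2$ are the MAGs of $G_1(\mathbf O,\mathbf S,\mathbf L)$ and $G_2(\mathbf O,\mathbf S',\mathbf L')$, and subscripts on $\mathrm{An}$ and $\mathrm{Cl}$ indicate the DAG. We also allow $k=0$ in the definition of a discriminating path, so that the condition on unshielded colliders becomes a case of the condition on discriminating paths. The hypothesis of the next three lemmas is symmetric, so each also holds with the graphs exchanged.

**Lemma 4:** Suppose $M_1$ and $M_2$ have the same basic colliders. Let $Q_0,\dots,Q_k,B,C$ be a path, with $k\ge0$, on which $Q_1,\dots,Q_k$ are colliders in both MAGs and $B$ is a collider in exactly one. Then $Q_k$ is adjacent to $C$. If $Q_k\ {*}{\to}\ C$ in $M_1$, then for some $j\le k$ the sequence $Q_0,\dots,Q_j,C$ is a collider path into $C$ in $M_1$.

Proof. The first claim holds because the unshielded colliders agree. Suppose that $Q_k\ {*}{\to}\ C$ in $M_1$ and that there is no such $j$.

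Whenever $Q_i\ {*}{\to}\ C$ in $M_1$, we must have $i\ge1$ and no arrowhead at $Q_i$ on this edge, or else $j=i$ would serve. So $Q_i\to C$ by (F3). By (F4), either $Q_{i-1}\ {*}{\to}\ C$ or $Q_{i-1}$ is not adjacent to $C$. Descending from $i=k$, we reach an $h<k$ such that $Q_h$ is not adjacent to $C$ and $Q_{h+1},\dots,Q_k$ are parents of $C$ in $M_1$.

They are parents of $C$ in $M_2$ as well. Indeed, let $h<i\le k$, and suppose this is known for $Q_{h+1},\dots,Q_{i-1}$. Then $Q_h,\dots,Q_i,C$ is discriminating for $Q_i$ in both MAGs. On this path $Q_i$ is a non-collider in $M_1$, and hence in $M_2$. Since $Q_{i-1}\ {*}{\to}\ Q_i$ in $M_2$, (F3) gives $Q_i\to C$ in $M_2$.

Thus $Q_h,\dots,Q_k,B,C$ is discriminating for $B$ in both MAGs, although $B$ is a collider on it in only one. This is a contradiction. ∴

**Lemma 5:** If $M_1$ and $M_2$ have the same basic colliders, then every minimal collider path in $M_1$ is a collider path in $M_2$.

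Proof. We use induction on length. Let $U$ be a minimal collider path in $M_1$ from $X$ to $Y$ with at least two edges. By minimality $X$ and $Y$ are not adjacent. Since $U$ is $\mathbf Z$-open for every $\mathbf Z$, Lemma 3 shows that $U$ does not lie in $\mathrm{Cl}_1(\{X,Y\})$. By (F5), some interior vertex $B$ is a sink in $M_1$ of the set of vertices of $U$.

The paths $U(X,B)$ and $U(B,Y)$ are minimal in $M_1$. For a collider path on a proper subsequence of either, with the same endpoints, would be into $B$ and could be substituted into $U$. By induction, every interior vertex of $U$ other than $B$ is a collider on $U$ in $M_2$.

Suppose $B$ is not, and let $A$ and $C$ be its neighbors on $U$. They are adjacent by Lemma 4, so at least one of them is interior to $U$. By (F3) the edge between them in $M_1$ has an arrowhead. Reversing $U$ and renaming if necessary, assume that $A$ precedes $C$ and that $A\ {*}{\to}\ C$. Lemma 4, applied to $U(X,C)$, gives a collider path in $M_1$ from $X$ into $C$, on a subsequence that omits $B$. Following it by $U(C,Y)$ contradicts the minimality of $U$. ∴

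Lemma 5 lets us move open walks between the MAGs. Given a $\mathbf Z$-open walk in either MAG with endpoints outside $\mathbf Z$, cut it at its non-colliders. Replace each piece by a shortest subsequence that is a collider walk with the same endpoints. Deleting a closed subwalk from a collider walk leaves a collider walk, so each new piece is a minimal collider path, possibly trivial. It is therefore a collider path in both MAGs. The endpoints of the pieces are outside $\mathbf Z$, so the new walk is $\mathbf Z$-open in both MAGs, and it uses no new vertices. Call this **straightening** the walk.

**Lemma 6:** Suppose $M_1$ and $M_2$ have the same basic colliders. Let $X,Y\in\mathbf O$ be distinct and $\mathbf Z\subseteq\mathbf O\setminus\{X,Y\}$. If $X$ and $Y$ are d-connected given $\mathbf Z\cup\mathbf S$ in $G_1$, then they are d-connected given $\mathbf Z\cup\mathbf S'$ in $G_2$.

Proof. Let $\mathbf T=\{X,Y\}\cup\mathbf Z$. Consider the sets $\mathbf W\subseteq\mathbf O$ such that, in $M_1$:

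(a) some $\mathbf Z$-open walk between $X$ and $Y$ lies in $\mathbf W$;

(b) every member of $\mathbf W$ outside $\mathbf T\cup\mathrm{An}_1(\mathbf S)$ has a child in $\mathbf W$.

By straightening, (a) holds in $M_1$ if and only if it holds in $M_2$.

The set $\mathbf O\cap\mathrm{Cl}_1(\mathbf T)$ satisfies (a) by Lemma 3. It also satisfies (b). A member $V$ outside $\mathbf T\cup\mathrm{An}_1(\mathbf S)$ has a directed path to $\mathbf T$ in $G_1$ that avoids $\mathbf S$, and by Lemma 2 the next observed vertex on that path is a child of $V$ in $M_1$.

Choose a smallest $\mathbf W$ satisfying (a) and (b). If $\mathbf W\subseteq\mathrm{Cl}_2(\mathbf T)$, Lemma 3 finishes the proof. Otherwise, by (F5), $\mathbf W$ has a sink $B$ in $M_2$ with $B\notin\mathbf T$. By (F3) and (b), if any edge of $M_1$ is into $B$, then $B\to C$ in $M_1$ for some $C\in\mathbf W$. We obtain a contradiction by showing that $\mathbf W\setminus\{B\}$ satisfies (b) and (a).

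For (b), suppose $A\in\mathbf W$ and $A\to B$ in $M_1$, and take $C$ as above. On the path $A,B,C$, the vertex $B$ is a collider in $M_2$ but not in $M_1$. So $A$ is adjacent to $C$, and $A\to C$ in $M_1$ by (F4). Thus $A$ still has a child.

For (a), take a $\mathbf Z$-open walk of $M_2$ between $X$ and $Y$ in $\mathbf W$, and straighten it. Since $B$ is a sink of $\mathbf W$ in $M_2$ and $B\notin\mathbf T$, it is not an endpoint of any piece. Suppose that a piece $U$, from $P$ to $Q$, passes through $B$. Then $B$ is a collider on $U$ in $M_1$, so it has a child $C\in\mathbf W$ there.

We claim that $M_1$ has a collider path from $P$ to $C$ in $\mathbf W\setminus\{B\}$ that is trivial or into $C$. If $C$ is on $U(P,B)$, take $U(P,C)$. If not, extend $U(P,B)$ by the edge to $C$. On the extended path $B$ is a collider in $M_2$ only, so Lemma 4 supplies the required path; its condition on the arrowhead at $C$ holds by (F4).

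In the same way there is such a path from $Q$ to $C$. Joined at $C$, the two form a collider walk of $M_1$ from $P$ to $Q$ in $\mathbf W\setminus\{B\}$. Substituting such a walk for each piece through $B$ gives (a). ∴

**Theorem 1:** Finite DAGs $G_1(\mathbf O,\mathbf S,\mathbf L)$ and $G_2(\mathbf O,\mathbf S',\mathbf L')$ are conditional independence equivalent if and only if their MAGs have the same basic colliders.

Proof. If the MAGs have the same basic colliders, Lemma 6, applied in both directions, gives equivalence.

Conversely, suppose the DAGs are equivalent. The MAGs have the same adjacencies by definition. Let $U$ be a path from $X$ to $Y$ that is discriminating for $B$ in both, with $k\ge0$. Since $X$ and $Y$ are not adjacent, there is a $\mathbf Z\subseteq\mathbf O\setminus\{X,Y\}$ such that they are d-connected neither given $\mathbf Z\cup\mathbf S$ in $G_1$ nor given $\mathbf Z\cup\mathbf S'$ in $G_2$.

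Work in either MAG. Every vertex of $U$ other than $B$ is in $\mathrm{Cl}(\{X,Y\})$, and by (F2) so is $B$ if it is a non-collider. Hence, if $B$ were a collider in $\mathbf Z$ or a non-collider outside $\mathbf Z$, then $U$ would be a $\mathbf Z$-open walk in $\mathrm{Cl}(\{X,Y\}\cup\mathbf Z)$, contrary to Lemma 3. So in each MAG, $B$ is a collider on $U$ exactly when $B\notin\mathbf Z$, and the two MAGs agree. ∴
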